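# HOW TO SEE THAT THE PROXIMAL AVERAGE IS CONTINUOUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Lucet, and Trienis proved that the proximal average of two proper lower semicontinuous convex functions on $\mathbb{R}^d$ depends continuously, in the sense of epi-convergence, on both functions and on the weight in $[0,1]$. We give a short proof from the definition of epi-convergence, using only the Biconjugate Theorem and the Bolzano–Weierstrass Theorem. It includes a proof that the average is again proper, lower semicontinuous, and convex. The weights $0$ and $1$ need no separate treatment.

**Key words.** convex function, epi-convergence, epigraph, Fenchel conjugate, homotopy, proximal average

**AMS subject classifications.** 90C25, 26B25, 26E60, 49J45

## 1. Introduction.

A function may move continuously even though its values jump. For example, let $f$ and $g$ be the functions on $\mathbb{R}$ that vanish at $0$ and at $1$, respectively, and equal $+\infty$ elsewhere. Their *proximal average* $\mathcal{P}(f,\lambda,g)$, where $\lambda\in[0,1]$, is finite only at $x=\lambda$ (see [4, Example 7.6]). Its value at a fixed $x\in[0,1]$ is therefore discontinuous in $\lambda$. However, the lowest point of its epigraph,
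$$\big(\lambda,\tfrac12\lambda(1-\lambda)\big),$$
travels along a parabola. This suggests that one should follow the points of the epigraph.

The proximal average originates in work of Bauschke, Matoušková, and Reich [5]. The main theorem of Bauschke, Lucet, and Trienis [4, Theorem 5.4] says that, for proper lower semicontinuous convex functions on $\mathbb{R}^d$, it is jointly continuous in $(f,\lambda,g)$ with respect to epi-convergence. Their proof applies five rules of epi-convergence calculus, among them a sum rule and Wijsman's theorem on the continuity of conjugation. Chen, Wang, and Planiden [8, Theorem 6.9] extended the result to prox-bounded functions, again through the epi-convergence of conjugates. The shortest earlier route known to us combines the envelope formula of Bauschke, Goebel, Lucet, and Wang [3, Theorem 6.2] with Attouch's characterization of epi-convergence by Moreau envelopes; compare [6, Section 6] and [10, Section 3]. In each case, a general convergence theorem does the main work.

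Here we prove the theorem of [4] in full without such a result. Epi-convergence asks for a lower bound along every convergent sequence and an upper bound along some sequence. We obtain the lower bound by viewing the average as a supremum. We obtain the upper bound by viewing its epigraph as the closure of a set of averaged points, and letting those points move. Both descriptions are known. Our contribution is to pair them in this way, which leaves only one elementary inequality to prove (Lemma 4.2).

Section 2 fixes notation, and Section 3 derives the two descriptions. Section 4 contains the proof of continuity (Theorem 4.3). In Section 5, we compare it with the earlier arguments.

## 2. Convex Analysis: Notation and Tools.

Throughout,
$$X=\mathbb{R}^d\quad\text{and}\quad q:=\tfrac12\|\cdot\|^2,$$
and $\mathcal{F}$ is the set of proper lower semicontinuous convex functions $X\to\,]-\infty,+\infty]$. The domain, epigraph, and Fenchel conjugate of $h\colon X\to[-\infty,+\infty]$ are
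$$\operatorname{dom}h:=\{x\mid h(x)<+\infty\},\qquad \operatorname{epi}h:=\{(x,r)\in X\times\mathbb{R}\mid h(x)\le r\},$$
$$h^*(z):=\sup_{x\in X}\big(\langle x,z\rangle-h(x)\big).$$
Expanding the squares shows that, for $a,b\in X$ and $t\in[0,1]$,
$$(1-t)q(a)+tq(b)=q\big((1-t)a+tb\big)+t(1-t)\,q(a-b).\tag{2.1}$$

We quote one textbook result; see [11, Corollary 12.1.2 and Theorem 12.2].

**FACT 2.1** (Biconjugate Theorem). *Let $h\colon X\to\,]-\infty,+\infty]$ be proper and convex. Then $h$ has an affine minorant, and $\operatorname{epi}h^{**}=\overline{\operatorname{epi}h}$.*

If $f\in\mathcal{F}$ and $f\ge\langle\cdot,v\rangle-\beta$, then $-\infty<(f+q)^*(z)\le q(z-v)+\beta$. Hence
$$(f+q)^*\ \text{is real-valued for every } f\in\mathcal{F}.\tag{2.2}$$

## 3. Proximal Average: Two Descriptions.

**DEFINITION 3.1** (proximal average). *For $f,g\in\mathcal{F}$ and $\lambda\in[0,1]$, set*
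$$\mathcal{P}(f,\lambda,g):=\big((1-\lambda)(f+q)^*+\lambda(g+q)^*\big)^*-q.$$

Writing out the outer conjugate gives the first description:
$$\mathcal{P}(f,\lambda,g)(x)=\sup_{z\in X}\Big(\langle x,z\rangle-q(x)-(1-\lambda)(f+q)^*(z)-\lambda(g+q)^*(z)\Big).\tag{3.1}$$
The second description also shows why the average is convex.

**PROPOSITION 3.2** (epigraph). *Let $f,g\in\mathcal{F}$, let $\lambda\in[0,1]$, and set $p:=\mathcal{P}(f,\lambda,g)$. Define*
$$\Phi\colon\operatorname{dom}f\times\operatorname{dom}g\to\mathbb{R}\colon(a,b)\mapsto(1-\lambda)f(a)+\lambda g(b)+\lambda(1-\lambda)\,q(a-b)$$
*and*
$$S:=\big\{\big((1-\lambda)a+\lambda b,\ r\big)\ \big|\ a\in\operatorname{dom}f,\ b\in\operatorname{dom}g,\ r\ge\Phi(a,b)\big\}.$$
*Then $\operatorname{epi}p=\overline{S}$, and $p\in\mathcal{F}$.*

*Proof.* The set $S$ is a linear image of the epigraph of the convex function $\Phi$, so it is nonempty and convex. Thus $h(x):=\inf\{r\mid(x,r)\in S\}$ defines a convex function, and $S\subseteq\operatorname{epi}h\subseteq\overline{S}$. By (2.1), the variables $a\in\operatorname{dom}f$ and $b\in\operatorname{dom}g$ separate in the conjugate of $h+q$:
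$$\begin{aligned}(h+q)^*(z)&=\sup_{(x,r)\in S}\big(\langle x,z\rangle-q(x)-r\big)\\&=\sup_{a,b}\Big((1-\lambda)\big(\langle a,z\rangle-(f+q)(a)\big)+\lambda\big(\langle b,z\rangle-(g+q)(b)\big)\Big)\\&=(1-\lambda)(f+q)^*(z)+\lambda(g+q)^*(z).\end{aligned}\tag{3.2}$$
This is finite by (2.2), so $h+q$ is proper. Moreover, (3.2) gives $p+q=(h+q)^{**}$, and Fact 2.1 yields $\operatorname{epi}(p+q)=\overline{\operatorname{epi}(h+q)}$. Applying the homeomorphism $(x,r)\mapsto(x,r-q(x))$, we obtain
$$\operatorname{epi}p=\overline{\operatorname{epi}h}=\overline{S}.$$
This set is nonempty, closed, and convex, and $p>-\infty$ by (3.1). Hence $p\in\mathcal{F}$. $\square$

**REMARK 3.3.** Proposition 3.2 is known, and in fact $p=h$. See [3, 5, 7] for the infimum formula and [8, Theorem 5.1(c)] for its epigraphical form. We shall not need to know that $S$ is closed or that the infimum is attained.

## 4. Epi-Convergence, Continuity, and Homotopy.

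**DEFINITION 4.1** (epi-convergence). *For functions $f_n,f\colon X\to\,]-\infty,+\infty]$, we write $f_n\xrightarrow{e}f$ when both of the following conditions are met at each $x\in X$:*

- (i) *$f(x)\le\liminf f_n(x_n)$ whenever $x_n\to x$;*
- (ii) *$\limsup f_n(y_n)\le f(x)$ for some sequence $y_n\to x$.*

A sequence as in (ii) is called a *recovery sequence*. By (i), it satisfies $f_n(y_n)\to f(x)$. Both conditions pass to subsequences; for (i), fill in the missing terms with $x$. In particular, if $f_n\xrightarrow{e}f$, then
$$f(x)\le\limsup f_n(x_n)\quad\text{for every cluster point $x$ of a sequence }(x_n).\tag{4.1}$$

The *epi-topology* on $\mathcal{F}$ is the metrizable topology whose convergent sequences are the epi-convergent ones [12, Theorem 7.58]. As in [4], continuity is thus a statement about sequences.

**LEMMA 4.2.** *Let $f_n,f\in\mathcal{F}$ satisfy $f_n\xrightarrow{e}f$, and let $z\in X$. Then*
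$$\limsup\,(f_n+q)^*(z)\le(f+q)^*(z).$$

*Proof.* Set $F_n:=f_n+q-\langle\cdot,z\rangle$ and $F:=f+q-\langle\cdot,z\rangle$. The added term is continuous, so $F_n\xrightarrow{e}F$ by Definition 4.1. The claim is that $\liminf_n(\inf F_n)\ge\inf F$.

Suppose not. After passing to a subsequence, there are a real number $r$ and points $a_n$ with
$$F_n(a_n)\le r<\inf F.$$
By (4.1), the sequence $(a_n)$ has no cluster point, so $\|a_n\|\to+\infty$. Pick $b\in\operatorname{dom}F$ and $b_n\to b$ with $F_n(b_n)\to F(b)$. Then $d_n:=\|a_n-b_n\|\to+\infty$. For large $n$, set
$$t_n:=1/d_n\in\,]0,1[\quad\text{and}\quad c_n:=(1-t_n)b_n+t_na_n.$$
The convexity of $f_n$ and (2.1) give
$$F_n(c_n)\le(1-t_n)F_n(b_n)+t_nr-\tfrac12(d_n-1)\to-\infty.$$
Since $\|c_n-b_n\|=1$, the sequence $(c_n)$ has a cluster point $c$. Now (4.1) forces $F(c)=-\infty$, which is absurd. $\square$

**THEOREM 4.3** (continuity; [4, Theorem 5.4]). *The operator $\mathcal{P}$ maps $\mathcal{F}\times[0,1]\times\mathcal{F}$ into $\mathcal{F}$ and is continuous for the epi-topology. That is, if $f_n\xrightarrow{e}f$ and $g_n\xrightarrow{e}g$ in $\mathcal{F}$, and $\lambda_n\to\lambda$ in $[0,1]$, then*
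$$p_n:=\mathcal{P}(f_n,\lambda_n,g_n)\ \xrightarrow{e}\ p:=\mathcal{P}(f,\lambda,g).$$

*Proof.* By Proposition 3.2, $\mathcal{P}$ takes its values in $\mathcal{F}$. We check the two conditions of Definition 4.1.

(i): Let $x_n\to x$, and fix $z\in X$ and $\varepsilon>0$. By (3.1) and Lemma 4.2, for all large $n$,
$$p_n(x_n)\ge\langle x_n,z\rangle-q(x_n)-(1-\lambda_n)(f+q)^*(z)-\lambda_n(g+q)^*(z)-\varepsilon.$$
All terms on the right are finite, so
$$\liminf p_n(x_n)\ge\langle x,z\rangle-q(x)-(1-\lambda)(f+q)^*(z)-\lambda(g+q)^*(z)-\varepsilon.$$
Taking the supremum over $z$ and $\varepsilon$ gives $\liminf p_n(x_n)\ge p(x)$.

(ii): Let $\Phi$ and $S$ be as in Proposition 3.2, and let $\Phi_n$ be the corresponding function for $(f_n,\lambda_n,g_n)$. Take a point
$$w=\big((1-\lambda)a+\lambda b,\ r\big)\in S,\quad\text{where } r\ge\Phi(a,b).$$
Choose $a_n\to a$ and $b_n\to b$ with $f_n(a_n)\to f(a)$ and $g_n(b_n)\to g(b)$. Both limits are finite, so $\Phi_n(a_n,b_n)$ is defined for large $n$ and tends to $\Phi(a,b)$. The points
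$$\big((1-\lambda_n)a_n+\lambda_nb_n,\ \max\{r,\Phi_n(a_n,b_n)\}\big)$$
lie in $\operatorname{epi}p_n$ by Proposition 3.2, and they converge to $w$. Thus
$$\operatorname{dist}(w,\operatorname{epi}p_n)\to0\tag{4.2}$$
for every $w\in S$. Distance functions are $1$-Lipschitz, so (4.2) also holds for every $w\in\overline{S}=\operatorname{epi}p$.

Now let $x\in\operatorname{dom}p$. By (4.2), there are points $(y_n,r_n)\in\operatorname{epi}p_n$ converging to $(x,p(x))$. Then $y_n\to x$ and $\limsup p_n(y_n)\le\lim r_n=p(x)$. If $x\notin\operatorname{dom}p$, take $y_n:=x$. $\square$

**COROLLARY 4.4** (homotopy; [4, Corollary 5.5]). *For all $f,g\in\mathcal{F}$, the map $[0,1]\to\mathcal{F}\colon\lambda\mapsto\mathcal{P}(f,\lambda,g)$ is a path from $f$ to $g$ that is continuous for the epi-topology.*

*Proof.* Continuity follows from Theorem 4.3. By Fact 2.1, $\mathcal{P}(f,0,g)=(f+q)^{**}-q=f$, and likewise $\mathcal{P}(f,1,g)=g$. $\square$

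## 5. Comparison with Earlier Proofs.

Nothing in this section is used above.

**REMARK 5.1** (the original proof). In [4], the inclusion $\mathcal{P}(f,\lambda,g)\in\mathcal{F}$ is deduced from the self-duality formula $\mathcal{P}(f,\lambda,g)^*=\mathcal{P}(f^*,\lambda,g^*)$. The proof of that formula uses the conjugate of a difference, the duality between sums and infimal convolutions, and Moreau's decomposition. Continuity is then obtained by applying Wijsman's theorem [12, Theorem 11.34] at both levels of conjugation. It also requires the sum rule [12, Exercise 7.47(b)], rules for scaling and perturbation, and a separate argument for vanishing weights. Of these ingredients, we retain only the immediate observation that adding a fixed continuous function preserves epi-convergence.

**REMARK 5.2** (the route through envelopes). The *Moreau envelope* of $f\in\mathcal{F}$ is
$$ef(x):=\inf_{a\in X}\big(f(a)+q(x-a)\big)=q(x)-(f+q)^*(x).$$
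Attouch's theorem states that, for functions in $\mathcal{F}$, one has $f_n\xrightarrow{e}f$ if and only if $ef_n\to ef$ pointwise; see [1] and [12, Theorem 7.37]. Once it is known that $p=\mathcal{P}(f,\lambda,g)$ belongs to $\mathcal{F}$ and that $ep=(1-\lambda)ef+\lambda\,eg$, Theorem 4.3 follows by using this equivalence in both directions.

Lemma 4.2 is just one of the two inequalities in the forward direction. The reverse direction must produce recovery sequences from the values of the envelopes alone. For instance, the direct proof of a Hadamard-space version in [2, Theorem 3.2] uses proximal mappings, a limit in the envelope parameter, and a diagonalization lemma. Our proof bypasses that problem, because we average the recovery sequences that the hypothesis already supplies.

**REMARK 5.3** (the remaining inequality). Lemma 4.2 is itself a special case of Theorem 4.3. For the triple $(2f,\tfrac12,0)$, the function $h$ in the proof of Proposition 3.2 is
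$$h(x)=\inf_a\big(f(a)+\tfrac14q(2a-2x)\big)=ef(x).$$
It is convex and finite, hence continuous, so $\mathcal{P}(2f,\tfrac12,0)=q-(f+q)^*$. Condition (i) for $\mathcal{P}(2f_n,\tfrac12,0)$, along the constant sequence $z$, is then exactly Lemma 4.2. Thus every proof of the theorem also establishes our only auxiliary convergence result.

**REMARK 5.4** (sources of the techniques). The individual devices in Section 4 are classical. Moving along a segment toward a recovery sequence is a standard way to bound a convergent sequence of convex functions from below. Deriving condition (i) from an upper bound on conjugates is familiar from proofs of the continuity of conjugation. For both, see Mosco [9] and Attouch [1]. The passage from $S$ to $\overline{S}$ in (4.2) is the usual proof that the inner limit of a sequence of sets is closed [12, Chapter 4].
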